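# Learning Sparse Polymatrix Games Without Losing an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observed strategy profiles are needed to learn a polymatrix game whose pure Nash equilibria include every equilibrium of the true game and are all $\varepsilon$-Nash equilibria of the true game. We work in a setting where logistic regression is unbiased: the true game has a potential and bounded payoffs, and the data follow its Gibbs distribution. For $p$ players, $m$ strategies and degree $d$, we show that the minimax sample complexity is
$$d^{(1+o(1))(m-1)^2d}\;\varepsilon^{-2}\log p .$$
The lower bound allows the learned game to be dense and to have arbitrary real payoffs. In contrast, $\mathrm{poly}(m,d)\,\varepsilon^{-2}\log p$ samples suffice if the learner may return a general graphical game. It follows that no method attains the $\varepsilon$-Nash recovery guarantee of Ghoshal and Honorio (2017) in the two-sided form in which it is stated.

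## 1 Introduction and Related Work

**Motivation.** A game learned from behavioral data is used to predict which outcomes are stable. It should not rule out an outcome that is stable, and it should not predict one that is far from stable. For a true game $\mathcal G$ and a learned game $\widehat{\mathcal G}$, these requirements read
$$\mathcal{NE}(\mathcal G)\subseteq\mathcal{NE}(\widehat{\mathcal G})\subseteq\varepsilon\text{-}\mathcal{NE}(\mathcal G).\tag{1}$$
Either inclusion alone can be met without data, by the zero game or by a game with no pure equilibrium.

Ghoshal and Honorio (2017, Theorem 1(i)) state that group-regularized logistic regression returns a polymatrix game with $\mathcal{NE}(\widehat{\mathcal G})=\varepsilon\text{-}\mathcal{NE}(\mathcal G)$ from $O(m^4d^4\log(pd))$ samples. This would imply (1). Their argument, however, concerns the inclusions $\mathcal{NE}(\widehat{\mathcal G})\subseteq\varepsilon\text{-}\mathcal{NE}(\mathcal G)$ and $\mathcal{NE}(\mathcal G)\subseteq\varepsilon\text{-}\mathcal{NE}(\widehat{\mathcal G})$, under which the learned game may lose true equilibria. *This paper determines what it costs to close that gap, by any method.*

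**Related Work.** Honorio and Ortiz (2015) studied learning equilibrium sets from joint actions. For polymatrix games, Ghoshal and Honorio (2017) give a lower bound of $\Omega(d\log(pm))$, and Honorio (2016) states one of $\Omega(dp\log^2p)$ for sparse graphs. Both concern exact recovery from data that are almost uniform noise. Feng et al. (2025) prove exponential lower bounds for exactly learning CNF formulas from random solutions, using local configurations that are exponentially rare. Our difficulty has a different source. Our data come from a pairwise Markov random field of bounded width, whose parameters can be estimated efficiently (Klivans and Meka, 2017; Wu et al., 2019).

Two-sided guarantees are standard for simulation-based games. Areyan Viqueira et al. (2019) obtain one by reporting the *approximate* equilibria of an estimated game. We ask whether such a set can be the exact equilibrium set of a game in the model class. This is a question of proper versus improper learning, where statistical separations are known for other problems (Daniely and Shalev-Shwartz, 2014). Barbara et al. (2026) show that exact indifference also makes the feasible payoff sets of bimatrix games hard to estimate.

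**Our Contributions.** We give upper and lower bounds for (1) that match in $p$, in $\varepsilon$, and in the leading term of the exponent (Theorems 1 and 2). The sample complexity exceeds every polynomial in $m^{d+1}$, the size of a player's full payoff table. At degree $11$ it is already exponential in $m^2$. Under the observation model of Ghoshal and Honorio, a superexponentially small bias makes (1) unattainable at every sample size (Theorem 3). The dependence on $m$ and $d$ persists for games with no payoff ties (Theorem 4).

Our construction starts from the ill-conditioned $0/1$ matrices of Alon and Vu (1997), which extend work of Håstad (1994) and were applied to exact threshold functions by Babai et al. (2010). We add two ingredients. The first compounds the ill-conditioning over a player's own strategies and those of her neighbors, raising it to the power $(m-1)^2$. The second prevents the learner from enforcing one player's incentives through the payoffs of the other players.

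## 2 Notation and Problem Formulation

**Polymatrix games.** Each of $p$ players has strategy set $A=\{0,\dots,m-1\}$, with $m\ge2$. Player $i$ has a neighbor set $\mathcal N_i$ and payoff
$$u^i(x_i,\mathbf x_{-i})=u^{i,i}(x_i)+\sum_{j\in\mathcal N_i}u^{i,j}(x_i,x_j).\tag{2}$$
The degree of the game is $\max_i|\mathcal N_i|$. A function is *additive* if it is a sum of functions of single coordinates. The *advantage* of $a$ over $b$ for player $i$ is the additive function $u^i(a,\cdot)-u^i(b,\cdot)$.

**Nash equilibria of polymatrix games.** The set $\varepsilon\text{-}\mathcal{NE}(\mathcal G)$ consists of the profiles $\mathbf x\in A^p$ at which no player gains more than $\varepsilon$ by deviating. The set $\mathcal{NE}(\mathcal G)$ is the case $\varepsilon=0$. We say that $\widehat{\mathcal G}$ *$\varepsilon$-recovers* $\mathcal G$ if (1) holds.

**Observation model.** Let $\mathfrak G_{p,d,m}$ be the set of polymatrix games of degree at most $d$ with $u^{i,j}(a,b)=u^{j,i}(b,a)$ and $\|u^{i,i}\|_\infty+\sum_{j\in\mathcal N_i}\|u^{i,j}\|_\infty\le1$ for every $i$. Such a game has the potential $\Phi=\sum_iu^{i,i}+\sum_{i<j}u^{i,j}$. We observe $n$ independent draws from $\mathcal P_{\mathcal G}\propto e^{\Phi}$. The conditional law of $x_i$ given $\mathbf x_{-i}$ is then $\sigma_{u^i}$, where
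$$\sigma_u(a\mid\mathbf x_{-i})=\frac{e^{u(a,\mathbf x_{-i})}}{\sum_be^{u(b,\mathbf x_{-i})}} .$$
Let $n^*(p,d,m,\varepsilon)$ be the least $n$ for which some learner, for every $\mathcal G\in\mathfrak G_{p,d,m}$, returns with probability at least $2/3$ a polymatrix game that $\varepsilon$-recovers $\mathcal G$. The learner may be randomized, and its output may have any degree and any real payoffs.

Ghoshal and Honorio instead allow any distribution $\mathcal Q$ satisfying
$$\mathcal Q(\mathbf x)>\mathcal Q(\mathbf x')\quad\text{for all }\mathbf x\in\mathcal{NE}(\mathcal G),\ \mathbf x'\notin\mathcal{NE}(\mathcal G).\tag{3}$$
Their bounds depend on two properties of the logistic loss $-\log\sigma_u(x_i\mid\mathbf x_{-i})$ at the true payoffs.

- The bias $\nu$ is the largest Euclidean norm of the expected gradient with respect to a single table $u^{i,j}$ or $u^{i,i}$. It vanishes under $\mathcal P_{\mathcal G}$. Each such gradient has norm at most $\sqrt2$ pointwise, so $\nu\le3\,\mathrm{TV}(\mathcal Q,\mathcal P_{\mathcal G})$.
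- The curvature $C_{\min}$ is the smallest eigenvalue of the expected Hessian on the true support. We take it orthogonally to the directions that change no advantage, since the loss is constant along those.

We treat (3) in Theorem 3.

## 3 Method

The method has two steps. We make no attempt to optimize its running time.

**Estimation.** Let $\mathbb E_n$ denote the sample mean, and let $t=\sqrt{(2/n)\log(4p^2m^2/\delta)}$. The *features* of player $i$ are the constant $1$ and the indicators $\mathbf 1[x_j=b]$ with $j\neq i$. Choose any $\tilde u^i$ of the form (2), with at most $d$ neighbors and values in $[-1,1]$, such that
$$\Bigl|\mathbb E_n\bigl[(\mathbf 1[x_i=a]-\sigma_{\tilde u^i}(a\mid\mathbf x_{-i}))\,\phi\bigr]\Bigr|\le t\quad\text{for all }a\text{ and all features }\phi .\tag{4}$$
If there is none, take $\tilde u^i=0$. Call the resulting game $\widetilde{\mathcal G}$.

**Rounding.** Fix $\zeta>0$. For each player $i$ and each $a\ne0$, write
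$$\tilde u^i(a,\mathbf x_{-i})-\tilde u^i(0,\mathbf x_{-i})=\theta_a+\sum_{j:\,x_j\neq0}\theta_{a,j,x_j},$$
where $j$ ranges over the estimated neighbors. The vector $\theta$ has at most
$$N=(m-1)\bigl((m-1)d+1\bigr)$$
coordinates. Every value of an advantage equals $\langle\theta,g\rangle$ for a corresponding $\{0,\pm1\}$-vector $g$ with at most $2d+2$ nonzero entries. Replace $\theta$ by its Euclidean projection $\hat\theta$ onto the cone
$$\{\theta':\ \langle\theta',g\rangle\ge0\text{ for every such }g\text{ with }\langle\theta,g\rangle\ge-\zeta\}.\tag{5}$$
Giving strategy $0$ payoff zero, we obtain a polymatrix game $\widehat{\mathcal G}$ of degree at most $d$.

## 4 Sufficient Conditions

We use two lemmas, whose proofs are in Appendix A. The first controls the estimation step by a standard strong convexity argument.

**Lemma 1 (Estimation error).** *Let $\mathcal G\in\mathfrak G_{p,d,m}$, and suppose $128e^4m^4d^2t\le\zeta\le1$. With probability at least $1-\delta$, every advantage in $\widetilde{\mathcal G}$ is uniformly within $\zeta$ of the same advantage in $\mathcal G$. Moreover, $C_{\min}\ge(16e^4m^6d^2)^{-1}$ under $\mathcal P_{\mathcal G}$.*

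The second is an explicit error bound in the manner of Hoffman (1952). Put $H=N(2d+2)^{N/2}$.

**Lemma 2 (Rounding error).** $\zeta\text{-}\mathcal{NE}(\widetilde{\mathcal G})\subseteq\mathcal{NE}(\widehat{\mathcal G})\subseteq(H\zeta)\text{-}\mathcal{NE}(\widetilde{\mathcal G})$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal G\in\mathfrak G_{p,d,m}$, let $\varepsilon,\delta\in(0,1)$, and put $n_0=Cm^8d^4\varepsilon^{-2}\log(pm/\delta)$. With probability at least $1-\delta$, one can $\varepsilon$-recover $\mathcal G$*

*(i) by a graphical game of degree at most $d$, if $n\ge n_0$;*

*(ii) by a polymatrix game of degree at most $d$, if $n\ge(H+1)^2n_0$.*

*Proof.* For (i), take $\zeta=\varepsilon/2$. As in Areyan Viqueira et al. (2019), Lemma 1 gives
$$\mathcal{NE}(\mathcal G)\subseteq\zeta\text{-}\mathcal{NE}(\widetilde{\mathcal G})\subseteq\varepsilon\text{-}\mathcal{NE}(\mathcal G).$$
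Pay each player $1$ if her strategy is within $\zeta$ of optimal in $\widetilde{\mathcal G}$, and $0$ otherwise. The equilibria of this graphical game form the middle set.

For (ii), take $\zeta=\varepsilon/(H+1)$. Lemmas 1 and 2 give
$$\mathcal{NE}(\mathcal G)\subseteq\zeta\text{-}\mathcal{NE}(\widetilde{\mathcal G})\subseteq\mathcal{NE}(\widehat{\mathcal G})\subseteq(H\zeta)\text{-}\mathcal{NE}(\widetilde{\mathcal G})\subseteq\varepsilon\text{-}\mathcal{NE}(\mathcal G).\qquad\square$$

**Remark 1.** As $d\to\infty$, we have $m^8d^4(H+1)^2=d^{(1+o(1))(m-1)^2d}$ uniformly in $m$. The next section shows that no learner can improve this exponent.

## 5 Necessary Conditions

Let $\chi(r)$ be the largest absolute value of an entry of the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$. Alon and Vu (1997) proved that
$$\chi(r)=r^{(1/2+o(1))r}.$$
Also, $\chi(r)\ge2$ for $r\ge4$. Indeed, the matrix with rows $1000,\,1100,\,1010,\,0111$ has $(1,-1,-1,2)$ as the first column of its inverse, and it can be padded with an identity block.

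Throughout this section, assume
$$m\ge2,\qquad d\ge11,\qquad p\ge5d+1,\qquad0<\varepsilon\le10^{-3},$$
and put
$$R=\chi(d-7),\qquad k=d-5,\qquad K=\lfloor p/(5d+1)\rfloor .$$

The following lemma gives payoffs for one player that are determined, up to scale, by their ties, and that take nonzero values of very different sizes.

**Lemma 3 (Rigid payoffs).** *There are additive functions $\ell_a(\mathbf z)=\sum_{j=1}^k\ell_{a,j}(z_j)$ on $A^k$, for $a\in A$, with $\ell_{0,j}\equiv0$ and $\ell_{a,j}(0)=0$, and points $\mathbf z^\circ,\mathbf z^*\in A^k$, such that:*

*(a) $\sum_j\max_{a,b}|\ell_{a,j}(b)|\le1$.*

*(b) $\ell_{m-1}(\mathbf z^*)\ge1/4$, while $\tau=\ell_1(\mathbf z^\circ)$ satisfies $0<|\tau|\le\min\{1/6,\ R^{-(m-1)^2}\}$.*

*(c) Let $f_0\equiv0,f_1,\dots,f_{m-1}$ be additive functions with $f_a(\mathbf z)=f_b(\mathbf z)$ whenever $\ell_a(\mathbf z)=\ell_b(\mathbf z)$. Then there is a real $\alpha$ with $f_a=\alpha\ell_a$ for all $a$.*

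**The restricted ensemble.** A *block* consists of a *center* and $d$ *rings*. A ring is a cycle of five players. One of them, the *port*, is adjacent to the center. There are $k$ input rings, two selector rings and three veto rings. Their ports play $\mathbf z\in A^k$, $(y,y')$ and $(v_1,v_2,v_3)$, respectively. When the center plays $a$, the potential of the block is
$$\tfrac1{20}\,\#\{\text{ring edges whose endpoints agree}\}+5\varepsilon F,$$
where
$$F=\ell_a(\mathbf z)+3\bigl(\mathbf 1[y=a]-\mathbf 1[y=0]\bigr)+3\bigl(\mathbf 1[y'=a]-\mathbf 1[y'=0]\bigr)-9\cdot\mathbf 1[a\ne0]\sum_{l=1}^3\mathbf 1[v_l\neq0].$$
Note that $F$ is a sum of pairwise terms, one for each port.

The game $\mathcal G_0$ consists of $K$ disjoint blocks. Any remaining players are *idle* and have payoff zero. For $c\in\{1,\dots,K\}$, the game $\mathcal G_c$ is obtained from $\mathcal G_0$ by replacing $\ell_1$ with $\ell_1-\tau$ in block $c$. This changes one individual payoff of that block's center by
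$$\eta=5\varepsilon|\tau|\le5\varepsilon R^{-(m-1)^2}.$$
The payoff tables of a center have total norm at most $175\varepsilon$, and those of a ring player at most $1/10+45\varepsilon$. So all these games lie in $\mathfrak G_{p,d,m}$.

Call a ring *stable* if its five players are all best-responding. The following facts hold in $\mathcal G_0$. They also hold in $\mathcal G_c$, with $\ell_1-\tau$ in place of $\ell_1$ in block $c$.

- **(F1)** A constant ring is stable. A ring in which some player disagrees with both ring neighbors is not. This is because a port can change $5\varepsilon F$ by at most $45\varepsilon<1/20$.
- **(F2)** If the center plays $0$, then $F\equiv0$. In that case a ring is stable whenever each of its players agrees with at least one ring neighbor.
- **(F3)** If some $v_l\ne0$, the center's unique best response is $0$. This is because $F\le1+|\tau|+6-9<0$ for $a\neq0$.
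- **(F4)** If all $v_l=0$ and $y\ne y'$, the center's best responses are the maximizers of $\ell_a(\mathbf z)$ over $a\in\{y,y'\}$. This is because these two strategies receive a bonus of $3>2+|\tau|$ relative to the others.

A block is *at rest* if its veto rings are constantly $1$ and all its other players play $0$. By (F1) and (F3), all its players are then best-responding.

We write $[a\mid\mathbf z,y,y']_c$ for the following profile. In block $c$, the center plays $a$, the input and selector rings are constant at $\mathbf z,y,y'$, and the veto rings are constantly $0$. All other blocks are at rest, and idle players play $0$.

The next lemma is the main step. It says that a polymatrix game that admits one more profile, with regret only $\eta$, must also admit a profile with regret above $\varepsilon$.

**Lemma 4 (Forced equilibrium).** *Let $\widehat{\mathcal G}$ be any polymatrix game whose equilibria include $\mathcal{NE}(\mathcal G_0)$ and both of the profiles*
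$$[0\mid\mathbf z^\circ,0,1]_c,\qquad[1\mid\mathbf z^\circ,0,1]_c.\tag{6}$$
*Then $\mathbf x^{\rm bad}=[0\mid\mathbf z^*,0,m-1]_c$ is an equilibrium of $\widehat{\mathcal G}$.*

**Theorem 2.**
$$n^*(p,d,m,\varepsilon)\ \ge\ \frac{\chi(d-7)^{2(m-1)^2}}{25\,\varepsilon^2}\,\log\Bigl(1+\frac{4K}9\Bigr).$$

*Proof.* By (F1) and (F4), both profiles in (6) are equilibria of $\mathcal G_c$. In $\mathcal G_0$, the center of block $c$ gains $5\varepsilon\,\ell_{m-1}(\mathbf z^*)\ge5\varepsilon/4$ by deviating from $\mathbf x^{\rm bad}$. Lemma 4 therefore shows that
$$\text{no polymatrix game $\varepsilon$-recovers both }\mathcal G_0\text{ and }\mathcal G_c.\tag{7}$$

Write $\mathcal P_c=\mathcal P_{\mathcal G_c}$ and $\overline{\mathcal P}=\frac1K\sum_{c=1}^K\mathcal P_c^n$. For a successful learner, the event that the output $\varepsilon$-recovers $\mathcal G_0$ has probability at least $2/3$ under $\mathcal P_0^n$. By (7), it has probability at most $1/3$ under $\overline{\mathcal P}$. Hence $\mathrm{TV}(\overline{\mathcal P},\mathcal P_0^n)\ge1/3$.

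Under $\mathcal P_0$, the likelihood ratio $L_c=\mathcal P_c/\mathcal P_0$ has mean $1$, and its largest and smallest values have ratio $e^\eta$. So
$$\operatorname{Var}L_c\le(e^\eta-1)^2/4\le\eta^2.\tag{8}$$
The ratios $L_c$ depend on different blocks and are therefore independent. By the Cauchy–Schwarz inequality,
$$\frac49\le4\,\mathrm{TV}(\overline{\mathcal P},\mathcal P_0^n)^2\le\operatorname{Var}_{\mathcal P_0^n}\Bigl(\frac{\overline{\mathcal P}}{\mathcal P_0^n}\Bigr)\le\frac{(1+\eta^2)^n-1}{K}.$$
Thus $n\eta^2\ge\log(1+4K/9)$, which gives the claim. $\square$

**Remark 2.** We have $\log(1+4K/9)=\Omega(\log p/\log d)$. So Theorems 1 and 2, with the estimate of Alon and Vu, give
$$n^*(p,d,m,\varepsilon)=d^{(1+o(1))(m-1)^2d}\,\varepsilon^{-2}\log p$$
as $d\to\infty$, uniformly over the stated ranges of $m$, $p$ and $\varepsilon$. For each fixed $d\ge11$, they give $n^*=2^{\Theta(m^2)}\varepsilon^{-2}\log p$ as $m\to\infty$.

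**Remark 3.** Since $\eta\le\varepsilon$, the set $\varepsilon\text{-}\mathcal{NE}(\mathcal G_0)$ contains $\mathcal{NE}(\mathcal G_0)$ and the profiles (6), but not $\mathbf x^{\rm bad}$. By Lemma 4, it is not the equilibrium set of any polymatrix game. So the equality $\mathcal{NE}(\widehat{\mathcal G})=\varepsilon\text{-}\mathcal{NE}(\mathcal G)$ can be unattainable even when $\mathcal G$ is known.

We now turn to the observation model (3).

**Theorem 3.** *Let $\beta=\eta+3\cdot2^{-dK}$. For every $n$, there are distributions $\mathcal Q_0,\mathcal Q_1$ such that, for $c\in\{0,1\}$, the distribution $\mathcal Q_c$ satisfies (3) for $\mathcal G_c$ and has*
$$\nu\le3\beta,\qquad C_{\min}\ge(16e^4m^6d^2)^{-1}-(d+1)\beta .$$
*No learner that returns a polymatrix game can $\varepsilon$-recover $\mathcal G_c$ from $n$ draws of $\mathcal Q_c$, with probability at least $2/3$, for both values of $c$.*

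*Proof.* Let $S=\mathcal{NE}(\mathcal G_0)\cup\mathcal{NE}(\mathcal G_1)$ and $\mu=\max_{\mathbf x}\mathcal P_0(\mathbf x)$. By (F1), at a profile in $S$ each ring is constant or consists of two constant arcs of lengths two and three. There are $m+5m(m-1)\le\frac38m^5$ such ring states. The potential of a block varies over an interval of length at most $d/4+0.34$. Since $d\ge11$,
$$|S|\,\mu\le(3/8)^{dK}e^{K(d/4+0.34)}\le2^{-dK}.$$

Let $\mathcal Q$ be proportional to $2\mu$ on $S$ and to $\mathcal P_0$ elsewhere. Then $\mathrm{TV}(\mathcal Q,\mathcal P_0)\le2\cdot2^{-dK}$. Put
$$\mathcal Q_c=(1-\gamma)\mathcal Q+\gamma\,\mathrm{Unif}(\mathcal{NE}(\mathcal G_c)),\qquad\gamma=\min\{2^{-dK},1/(4n)\}.$$
Condition (3) holds because $\mathcal Q$ attains its maximum at every point of $S$.

By (8), $\mathrm{TV}(\mathcal P_0,\mathcal P_1)\le\eta$, so $\mathrm{TV}(\mathcal Q_c,\mathcal P_c)\le\beta$. This gives the bound on $\nu$. The Hessian of one sample, restricted to the true support, is the covariance matrix of a vector of squared norm at most $d+1$. Together with Lemma 1, this gives the bound on $C_{\min}$.

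Finally, $\mathrm{TV}(\mathcal Q_0^n,\mathcal Q_1^n)\le n\gamma<1/3$, and the last claim follows from (7). $\square$

**Remark 4.** Ghoshal and Honorio (2017, Remark 2) give $96(d+1)\nu/C_{\min}$ as the accuracy attained with unlimited data. For large $p$ and $d$, Theorem 3 shows that (1) can fail at accuracy $\nu\cdot d^{(1/2-o(1))(m-1)^2d}$, although $1/C_{\min}$ is polynomial in $m$ and $d$. Our results do not conflict with the two inclusions in their argument, or with their exact recovery statement under a separability condition.

The game $\mathcal G_0$ has many payoff ties. Our last result shows that the true game need not have any.

**Theorem 4.** *Let $p=5d+1$. There are ten games in $\mathfrak G_{p,d,m}$, in which no player is ever indifferent between two strategies, with the following property. If $n\le10^{-5}\varepsilon^{-2}R^{2(m-1)^2}$, every learner that returns a polymatrix game fails to $\varepsilon$-recover one of them with probability at least $1/20$.*

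*Proof.* With one block and no idle players, the proof of Lemma 4 uses only that the following profiles are equilibria of $\widehat{\mathcal G}$.

1. Profiles $[a\mid\mathbf z,y,y']_1$ with $y\neq y'$, $a\in\{y,y'\}$ and $\ell_a(\mathbf z)\ge\max\{\ell_y(\mathbf z),\ell_{y'}(\mathbf z)\}-|\tau|$.
2. Profiles in which the center plays $0$, some veto ring is constantly $1$, and every ring is constant except possibly one, which consists of arcs of lengths two and three.

Number the edges of each ring cyclically by $\mathbb Z_5$. For $j\in\mathbb Z_5$ and $s\in\{\pm1\}$, modify $\mathcal G_0$ in two ways. Lower the weight of edges $j$ and $j+2$ in every ring by $\eta/(2d)$, and add $2s|\tau|(\mathbf 1[y=a]-\mathbf 1[y=0])$ to $F$.

A profile of the first kind is a strict equilibrium for $s=1$ if $a=y$, and for $s=-1$ if $a=y'$. A profile of the second kind is a strict equilibrium when its disagreeing edges, if any, are $j$ and $j+2$. For $s=-1$, the center's regret at $\mathbf x^{\rm bad}$ exceeds $5\varepsilon/4$. A sufficiently small generic perturbation of the individual payoffs preserves these properties and removes all ties. So no polymatrix game $\varepsilon$-recovers all ten games.

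Hence, under $\mathcal P_0^n$, the learner's output fails for some fixed one of the ten games with probability at least $1/10$. The difference between the potential of that game and that of $\mathcal G_0$ varies over an interval of length at most $6\eta$. Arguing as in (8), and using $n\eta^2\le1/4000$, the laws of the two samples are within total variation distance $\frac12(e^{36n\eta^2}-1)^{1/2}<1/20$. $\square$

**Concluding Remarks.** Estimating the payoffs of a game in $\mathfrak G_{p,d,m}$ takes polynomially many samples. Returning a polymatrix game that satisfies (1) multiplies this by about $d$ for each free payoff parameter of a player. We have not determined the dependence on $m$ for degrees $2\le d\le10$. It would also be interesting to know how the cost falls when the learned game may contain interactions among three or more players.

## References

- Alon, N. and Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
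- Areyan Viqueira, E., Cousins, C., Upfal, E. and Greenwald, A. (2019). Learning equilibria of simulation-based games. arXiv:1905.13379.
- Babai, L., Hansen, K. A., Podolskii, V. V. and Sun, X. (2010). Weights of exact threshold functions. *MFCS*.
- Barbara, A., Poiani, R., Bernasconi, M. and Celli, A. (2026). Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Feng, W., Yang, X., Yu, Y. and Zhang, Y. (2025). Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487.
- Ghoshal, A. and Honorio, J. (2017). Learning sparse polymatrix games in polynomial time and sample complexity. arXiv:1706.05648.
- Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
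- Honorio, J. (2016). On the sample complexity of learning graphical games. arXiv:1601.07243.
- Honorio, J. and Ortiz, L. (2015). Learning the structure and parameters of large-population graphical games from behavioral data. *JMLR* 16.
- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.

## Appendix A: Detailed Proofs

**Proof of Lemma 1 (Estimation error).** Put $\kappa=e^{-2}/m$. Every softmax probability formed from payoffs in $[-1,1]$ is at least $\kappa$.

By Hoeffding's inequality and a union bound over at most $2p^2m^2$ events, the following hold with probability at least $1-\delta$. The true payoffs satisfy (4), and every product of two features has sample mean within $t$ of its expectation. We work on this event.

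Fix $i$ and drop the superscript. Let $\Delta_a(\mathbf x_{-i})$ be $(\tilde u-u)(a,\mathbf x_{-i})$ minus its average over $a$, and let $M=\max_a\|\Delta_a\|_\infty$. Write
$$\Delta_a=c_a+\sum_{j\in J}\Delta_{a,j}(x_j),\qquad|J|\le2d,$$
with each $\Delta_{a,j}$ centered at the midpoint of its range. Then $|c_a|+\sum_j\|\Delta_{a,j}\|_\infty=\|\Delta_a\|_\infty\le M$. So $\Delta_a$ is a combination of features whose coefficients have $\ell_1$ norm at most $mM$.

Let $o_j$ be the length of the range of $\Delta_{a,j}$. Conditioning on all coordinates other than $x_j$ gives $\mathbb E\Delta_a^2\ge\kappa o_j^2/2$. Therefore
$$\|\Delta_a\|_\infty\le|\mathbb E\Delta_a|+\sum_jo_j\le4d\sqrt{\mathbb E\Delta_a^2/\kappa}.$$
For a strategy $a^*$ attaining $M$, this says
$$\mathbb E\Delta_{a^*}^2\ge\frac{\kappa M^2}{16d^2}.\tag{9}$$
The sample mean of $\Delta_{a^*}^2$ is within $tm^2M^2\le\kappa M^2/(32d^2)$ of its expectation.

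Next, differentiate the softmax along $u_s=u+s(\tilde u-u)$. Since $\sum_a\Delta_a=0$, we have pointwise
$$\sum_a(\sigma_{\tilde u}-\sigma_u)(a\mid\mathbf x_{-i})\,\Delta_a=\int_0^1\operatorname{Var}_{a\sim\sigma_{u_s}}(\Delta_a)\,ds\ge\kappa\sum_a\Delta_a^2 .$$
Both $u$ and $\tilde u$ satisfy (4), so the sample mean of the left side is at most $2tm^2M$. Hence $\kappa^2M^2/(32d^2)\le2tm^2M$, that is, $M\le64e^4m^4d^2t\le\zeta/2$. The error in any advantage is at most $2M\le\zeta$.

For the curvature, take a unit parameter direction on the true support, orthogonal to the directions that change no advantage. Define $\Delta_a$ and $M$ from the payoff change in this direction. The coefficient vector of $(\Delta_a)_{a\in A}$ gives the same advantages and has norm at most $m^2M$, so orthogonality gives $m^2M\ge1$. By (9), the quadratic form of the expected Hessian in this direction is
$$\mathbb E\operatorname{Var}_{a\sim\sigma_u}(\Delta_a)\ge\frac{\kappa^2M^2}{16d^2}\ge\frac1{16e^4m^6d^2}.\qquad\square$$

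**Proof of Lemma 2 (Rounding error).** The first inclusion is immediate from (5). For the second, let $\Delta=\hat\theta-\theta$. The optimality conditions for the projection give $\Delta=\sum_{g\in\Gamma}\lambda_gg$, where each $g\in\Gamma$ satisfies
$$\lambda_g>0,\qquad\langle\hat\theta,g\rangle=0,\qquad\langle\theta,g\rangle\ge-\zeta .$$
By Carathéodory's theorem for cones, we may take $\Gamma$ linearly independent, so $|\Gamma|\le N$. Then
$$\|\Delta\|_2^2=-\sum_g\lambda_g\langle\theta,g\rangle\le\zeta\sum_g\lambda_g .$$

The distance from $g$ to the span of $\Gamma\setminus\{g\}$ is the ratio of the volumes spanned by $\Gamma$ and by $\Gamma\setminus\{g\}$. The first volume is at least $1$, because its square is a positive integer. The second is at most $(2d+2)^{(N-1)/2}$, by Hadamard's inequality. So $\lambda_g\le(2d+2)^{(N-1)/2}\|\Delta\|_2$, and
$$\|\Delta\|_2\le\zeta N(2d+2)^{(N-1)/2}.$$
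Every advantage therefore changes by at most $\sqrt{2d+2}\,\|\Delta\|_2\le H\zeta$. $\square$

**Proof of Lemma 3 (Rigid payoffs).**

*Step 1: a rigid vector.* Let $r=d-7=k-2$, and let $B$ be an invertible $r\times r$ matrix with entries in $\{0,1\}$ and $|(B^{-1})_{s,s'}|=R$. Let $q$ be column $s'$ of $B^{-1}$, and put $w=(q,-1,-q_s)\in\mathbb R^k$. Writing $B_i$ for the rows of $B$, the $k-1$ vectors
$$(B_i,\mathbf 1[i=s'],0)\quad(1\le i\le r),\qquad(\mathbf e_s,0,1)$$
are linearly independent and orthogonal to $w$. So $w^\perp$ is spanned by $0/1$ vectors. Reorder the coordinates so that $w_1=-1$ and $w_2=R$.

*Step 2: the neighbors' strategies.* Define
$$h(\mathbf z)=\sum_{j:\,z_j\ne0}w_jR^{z_j-1}.$$
We claim that an additive function $f$ vanishing on $\{h=0\}$ is a multiple of $h$. Since $f(\mathbf 0)=0$, we may write $f=\sum_jf^{(j)}(z_j)$ with $f^{(j)}(0)=0$.

For $b\in A\setminus\{0\}$ and any $0/1$ vector $g\perp w$, we have $h(bg)=0$, and hence $\sum_jg_jf^{(j)}(b)=0$. By Step 1, $(f^{(j)}(b))_j=\alpha_bR^{b-1}w$ for some $\alpha_b$.

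For $1\le b\le m-2$, the function $h$ vanishes at $(b+1,b,0,\dots,0)$, where $f$ equals $R^b(\alpha_b-\alpha_{b+1})$. So all the $\alpha_b$ are equal, which proves the claim.

*Step 3: the player's own strategies.* Let $\pi$ be the involution of $A^k$ that swaps the first two coordinates and replaces each nonzero value $b$ by $m-b$. It fixes $\mathbf 0$ and preserves additivity, so the claim of Step 2 also holds for $h\circ\pi$.

Put $T=R^{m-1}$ and $\mathbf z^\circ=(1,0,\dots,0)$. Then $h(\mathbf z^\circ)=-1$ and $h(\pi\mathbf z^\circ)=T$. Define
$$h_0=0,\qquad h_a=(-T)^{a-1}\,h\circ\pi^{a-1}\quad(1\le a\le m-1).$$
Suppose $(f_a)$ satisfies the hypothesis of (c), with $(h_a)$ in place of $(\ell_a)$. Comparing $a$ with $0$ and using Step 2 gives $f_a=\alpha'_ah_a$ for some $\alpha'_a$. For $1\le a\le m-2$,
$$h_a(\pi^a\mathbf z^\circ)=(-T)^{a-1}T=h_{a+1}(\pi^a\mathbf z^\circ)\neq0 .$$
Hence $\alpha'_a=\alpha'_{a+1}$. So (c) holds for $(h_a)$, and for any common nonzero multiple of this family.

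*Step 4: normalization.* Let $W=R^{m-2}\|w\|_1$, the sum of the sup norms of the coordinate terms of $h$. Then $W\ge T+1$. Put $\Lambda=2T^{m-2}W$. Since $T\ge2$, the coordinate terms $h_{a,j}$ of the functions $h_a$ satisfy
$$\sum_j\max_{a,b}|h_{a,j}(b)|\le\sum_{a=1}^{m-1}T^{a-1}W\le\Lambda .$$
Each coordinate term takes the value $0$, so the range of $h_{m-1}$ has length at least $T^{m-2}W=\Lambda/2$. Hence $|h_{m-1}(\mathbf z^*)|\ge\Lambda/4$ at some point $\mathbf z^*$.

Set $\ell_a=\pm h_a/\Lambda$, with the common sign chosen so that $\ell_{m-1}(\mathbf z^*)>0$. Then $|\tau|=1/\Lambda$. Since $\Lambda\ge6$ and $\Lambda\ge T^{m-1}=R^{(m-1)^2}$, parts (a) and (b) follow. $\square$

**Proof of Lemma 4 (Forced equilibrium).** We use one observation repeatedly. If two equilibria of $\widehat{\mathcal G}$ differ only in the strategy of one player, then she is indifferent between them in $\widehat{\mathcal G}$.

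*Step 1: the center of block $c$ is best-responding at $\mathbf x^{\rm bad}$.* On the profiles $[\,\cdot\mid\mathbf z,y,y']_c$, her advantage of $a$ over $0$ in $\widehat{\mathcal G}$ has the form
$$f_a(\mathbf z)+\rho_a(y,y'),$$
where $f_a$ is additive, $f_a(\mathbf 0)=0$, and $f_0=\rho_0=0$. This holds for any graph, because the five players of input ring $j$ together contribute a function of $z_j$.

Let $a\ne b$ and $\ell_a(\mathbf z)=\ell_b(\mathbf z)$. By (F1) and (F4), both $[a\mid\mathbf z,a,b]_c$ and $[b\mid\mathbf z,a,b]_c$ lie in $\mathcal{NE}(\mathcal G_0)$. Therefore
$$f_a(\mathbf z)+\rho_a(a,b)=f_b(\mathbf z)+\rho_b(a,b).$$
Taking $\mathbf z=\mathbf 0$ gives $\rho_a(a,b)=\rho_b(a,b)$, and in particular $\rho_b(0,b)=0$. So $f_a(\mathbf z)=f_b(\mathbf z)$ whenever $\ell_a(\mathbf z)=\ell_b(\mathbf z)$. By Lemma 3(c), $f_a=\alpha\ell_a$ for all $a$.

The two profiles (6) give $0=f_1(\mathbf z^\circ)=\alpha\tau$, so $\alpha=0$. The center is therefore indifferent in $\widehat{\mathcal G}$ between $\mathbf x^{\rm bad}$ and $[m-1\mid\mathbf z^*,0,m-1]_c$. The latter profile is an equilibrium of $\mathcal G_0$, and hence of $\widehat{\mathcal G}$. So she is best-responding at $\mathbf x^{\rm bad}$.

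*Step 2: every other player $i$ is best-responding at $\mathbf x^{\rm bad}$.* Choose two distinct veto rings $V,V'$ of block $c$, neither of which contains $i$. Fix $a\ne b$. Start with all blocks at rest and all idle players at $0$, and define $\mathbf x_{-i}$ as follows.

- If $i$ is idle, change nothing.
- If $i$ lies on a ring, let the two players after her play $a$ and the two players before her play $b$.
- If $i$ is the center of another block, set that block's veto rings to $0$ and its selector rings to $a$ and $b$.

In each case, both $(a,\mathbf x_{-i})$ and $(b,\mathbf x_{-i})$ lie in $\mathcal{NE}(\mathcal G_0)$. In the second case this follows from (F2) and (F3). In the third it follows from (F1), (F4) and $\ell_a(\mathbf 0)=\ell_b(\mathbf 0)$. Both profiles remain equilibria when $V$ is switched from constantly $1$ to constantly $0$, because $V'$ is still constantly $1$.

So the advantage of $a$ over $b$ for player $i$ in $\widehat{\mathcal G}$ is zero both before and after this switch. The advantage is additive, so the effect of the switch does not depend on the other coordinates. As $a$ and $b$ were arbitrary, switching $V$ between constantly $0$ and constantly $1$ never changes the best responses of $i$ in $\widehat{\mathcal G}$.

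Finally, switch $V$ to constantly $1$ in $\mathbf x^{\rm bad}$. By (F1) and (F3), the result lies in $\mathcal{NE}(\mathcal G_0)\subseteq\mathcal{NE}(\widehat{\mathcal G})$. Player $i$ is best-responding there, and hence also at $\mathbf x^{\rm bad}$. $\square$
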